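\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cost}{cost}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{Oracle inequalities for the reconstruction error of PCA in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a Gaussian random variable in an arbitrary separable Banach space, we construct from $O_\varepsilon(d)$ observations a projection of rank at most $d$ whose reconstruction error is, with high probability, at most $1+\varepsilon$ times the minimal one. No condition on the norm or on the covariance is needed. We give applications to the uniform norm and to dimension reduction for $\ell_p$ subspace approximation.
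\end{abstract}

\section{Introduction and Notation}

Principal component analysis (PCA) compresses an observation to $d$ linear measurements, from which it is rebuilt linearly. Its statistical theory is set in Hilbert spaces. For curves and random fields, however, the relevant error is often measured in the uniform norm or in an $L^p$ norm, where neither the spectral theorem nor orthogonal projections are available. We show that, for Gaussian data, the number of observations needed for nearly optimal compression is proportional to $d$ in every norm.

Let $X$ be a centered random variable in a real separable Banach space $(E,\|\cdot\|)$ with dual $E^*$, and let $X_1,\dots,X_n$ be independent copies of $X$. Write $\mathcal P_d$ for the bounded linear projections on $E$ of rank at most $d$, and put
\[
R(P)=\E\|X-PX\|^2,\qquad R_n(P)=\frac1n\sum_{i=1}^n\|X_i-PX_i\|^2 .
\]
The norm is known, while the law of $X$ is not. We look for an estimator $\hat P\in\mathcal P_d$ that satisfies, with high probability,
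\begin{equation}\label{EqOracle}
R(\hat P)\leq C\inf_{P\in\mathcal P_d}R(P).
\end{equation}

In a Hilbert space, one minimizes $R_n$ over orthogonal projections. The excess risk of this estimator was studied by Shawe-Taylor, Williams, Cristianini and Kandola \cite{SWCK}, Blanchard, Bousquet and Zwald \cite{BBZ}, Rei\ss{} and Wahl \cite{RW}, and El Hanchi, Erdogdu and Maddison \cite{EEM}. Milbradt and Wahl \cite{MW} singled out \eqref{EqOracle} as the property required by procedures built on PCA, and obtained bounds of this type for $d\leq cn$ under eigenvalue conditions. For Gaussian data in a Hilbert space, the sketching results of Cohen, Elder, Musco, Musco and Persu \cite{CEMMP} give \eqref{EqOracle} with $C=1+\varepsilon$ for $n$ of order $d/\varepsilon^2$, without such conditions.

In a Banach space, the infimum in \eqref{EqOracle} is the square of a Gaussian approximation number, also called an average linear width. These numbers have been studied extensively for a known law, see \cite{Pisier,LL,LP,KL,LW}. Closest to the statistical question is the case $E=\ell_p$, where Charikar and Waingarten \cite{CW} show, in a different language, that the minimal value can be estimated when $n$ is of order $d^2$, up to logarithmic factors. We are not aware of an earlier bound of the form \eqref{EqOracle} for general norms.

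We prove \eqref{EqOracle} in every separable Banach space, with $C$ arbitrarily close to one, without increasing the rank, and with $n$ proportional to $d$. There are two obstacles. First, $R_n$ can be far too optimistic unless $n$ is exponential in $d$, see Section \ref{SecEx}. Second, a good subspace does not determine a good projection, so the $d$ measurements have to be learned as well. We show that a selection of measurements from $O(d)$ observations overfits in only a small fraction of the directions. These directions can then be learned again from a smaller sample.

It is convenient to describe Gaussian variables by operators. A centered Gaussian $X$ has the law of $T\eta=\sum_j\eta_jTe_j$, where $(e_j)$ is an orthonormal basis of a Hilbert space $(H,|\cdot|)$, $T\colon H\to E$ is bounded, and the $\eta_j$ are independent and standard normal. Then $\E f(X)^2=|T^*f|^2$ for $f\in E^*$. Let $\|\cdot\|_\infty$, $\|\cdot\|_2$ and $\|\cdot\|_1$ be the operator, Hilbert--Schmidt and trace norms. The norm $\ell(T)=(\E\|T\eta\|^2)^{1/2}$ has the ideal property
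\begin{equation}\label{EqIdeal}
\ell(TA)\leq\ell(T)\|A\|_\infty
\end{equation}
for operators $A$ between Hilbert spaces, see \cite{Pisier}. For a finite-dimensional subspace $V\subset H$ with orthogonal projection $\Pi_V$, we set
\begin{equation}\label{EqDef}
\begin{aligned}
e(T,V)&=\ell(T(I-\Pi_V))=\min\{\ell(T-B):\ran B^*\subset V\},\\
\ell_d(T)&=\inf_{\dim V\leq d}e(T,V)=\inf_{\rank B\leq d}\ell(T-B).
\end{aligned}
\end{equation}
The second expression in each line follows from \eqref{EqIdeal}. If $T^*f_1,\dots,T^*f_k$ form an orthonormal basis of $V$, then
\begin{equation}\label{EqProj}
Px=\sum_{j\leq k}f_j(x)\,TT^*f_j
\end{equation}
defines a projection with $PT=T\Pi_V$. Since $T^*E^*$ is dense in $(\ker T)^\perp$, we obtain $\inf_{P\in\mathcal P_d}R(P)=\ell_d(T)^2$. The empirical counterparts of $T$ and $R$ are
\[
\hat T\colon\R^n\to E,\quad \hat Ta=n^{-1/2}\sum_{i=1}^na_iX_i,\qquad \hat R(P)=\ell((I-P)\hat T)^2 .
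\]
Thus $\hat R$ is the reconstruction error of the Gaussian law with the sample covariance. In a Hilbert space, it coincides with $R_n$.

\section{Main result}\label{SecMain}

Our only hypothesis concerns the type of distribution.

\begin{assumption}\label{Ass}
The random variable $X$ is centered and Gaussian, with values in a real separable Banach space $E$.
\end{assumption}

\begin{theorem}\label{ThmMain}
There are absolute constants $c_1,c_2,C_1>0$ with the following property. Let $d,n\geq1$ be integers and let $t\geq1$ satisfy $d+t\log^{19}(ed)\leq c_1n$. Then there is a randomized estimator $\hat P\in\mathcal P_d$ such that, for every $X$ satisfying Assumption \ref{Ass}, with probability at least $1-\exp(-t)$,
\begin{equation}\label{EqMain}
R(\hat P)\leq\bigg(1+C_1\Big(\frac dn+\frac{t\log^{19}(ed)}{n}\Big)^{1/18}\bigg)\inf_{P\in\mathcal P_d}R(P).
\end{equation}
In particular, if $d\leq c_2n$, a suitable choice of $t$ gives, with probability at least $1-\exp(-c_2n/\log^{19}(ed))$,
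\begin{equation}\label{EqMain2}
R(\hat P)\leq2\inf_{P\in\mathcal P_d}R(P).
\end{equation}
\end{theorem}

The minimal error can itself be estimated, which is useful for choosing $d$.

\begin{theorem}\label{ThmValue}
There are absolute constants $c_1,C_1>0$ such that, under Assumption \ref{Ass}, for $d,t\geq1$ with $d+t\leq c_1n$, with probability at least $1-\exp(-t)$,
\[
\Big|\inf_{P\in\mathcal P_d}\hat R(P)-\inf_{P\in\mathcal P_d}R(P)\Big|\leq C_1\Big(\frac{d+t}{n}\Big)^{1/6}\inf_{P\in\mathcal P_d}R(P).
\]
\end{theorem}

The estimator in Theorem \ref{ThmMain} works in rounds, each of which spends half of the remaining rank. For a \emph{round} with parameters $(k,\varepsilon,t)$, put $k_1=\lceil k/2\rceil$, $k_2=\lfloor k/2\rfloor$ and
\[
N=\lceil a_1\varepsilon^{-2}(k+t)\rceil,\qquad m=\lceil a_1\varepsilon^{-3}\rceil k,\qquad n'=\lceil a_2\varepsilon^{-18}(k+t)\rceil,
\]
where first $a_1$ and then $a_2$ are chosen as sufficiently large absolute constants. The round uses four disjoint blocks of observations, of sizes $N,n',n',n'$. In each step, $\hat T$ is formed from the corresponding block.
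\begin{enumerate}
\item \emph{Candidates.} Draw $\lfloor e^{a_1N}\rfloor$ independent uniform points from the set $\mathcal K=\{\hat T^*f:\|f\|\leq1\}$, viewed as a convex body in its linear span. For each point choose a preimage of norm at most one. Call the set of these functionals $\mathcal D$.
\item \emph{Screening.} Minimize $e(\hat T,S)$ over all spaces $\mathcal G$ spanned by at most $m$ elements of $\mathcal D$ and all subspaces $S\subset\hat T^*\mathcal G$ with $\dim S\leq k$. Keep $\mathcal G$.
\item \emph{Validation.} Minimize $e(\hat T,S_1+S_2)$ over all subspaces $S_1\subset\hat T^*\mathcal G$ and $S_2\subset S_1^\perp$ with $\dim S_i\leq k_i$. Keep a subspace $\mathcal F\subset\mathcal G$ with $\hat T^*\mathcal F=S_1$ and $\dim\mathcal F\leq k_1$.
\item \emph{Regression.} Choose $f_j\in\mathcal F$ such that the $\hat T^*f_j$ form an orthonormal basis of $\hat T^*\mathcal F$. Return the projection $P$ from \eqref{EqProj}, with $\hat T$ in place of $T$.
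\end{enumerate}
We start with $k=d$. After a round, we apply $I-P$ to all unused observations and continue with $k_2$ in place of $k$, until $k=0$. If $P_0,\dots,P_{j_*-1}$ are the outputs, the estimator is defined by
\begin{equation}\label{EqEst}
I-\hat P=(I-P_{j_*-1})\cdots(I-P_0).
\end{equation}
The parameters of the rounds are specified in Section \ref{SecProof}. All choices are understood to be measurable selections.

\section{Examples and discussion}\label{SecEx}

Our first example is a counterpart in the uniform norm of the bound for polynomial decay in \cite{MW}. The condition is one-sided, and the functions $\phi_j$ are unknown and need not be orthogonal.

\begin{corollary}\label{CorSup}
Let $E=C[0,1]$ and $X=\sum_j\eta_j\phi_j$. Suppose that, for some $\alpha>1$ and $\beta,K>0$, each $\phi_j$ satisfies $\|\phi_j\|^2\leq Kj^{-\alpha}$ and has Lipschitz constant at most $Kj^\beta$. Then, for $d\leq c_2n$, with probability at least $1-\exp(-c_2n/\log^{19}(ed))$, the estimator in \eqref{EqMain2} satisfies
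\[
R(\hat P)\leq C_2\,d^{1-\alpha}\log(ed),
\]
where $C_2$ depends only on $\alpha,\beta$ and $K$.
\end{corollary}

If the eigenvalues of the covariance operator on $L^2[0,1]$ are bounded below by a multiple of $j^{-\alpha}$, then no projection has a better rate \cite[Proposition 4]{LP}.

The second example concerns the Johnson--Lindenstrauss map. For points $x_1,\dots,x_M$ in a Euclidean space, define
\[
\cost_{d,p}(x_1,\dots,x_M)=\min_{\dim V\leq d}\Big(\sum_{i\leq M}\dist(x_i,V)^p\Big)^{1/p}.
\]

\begin{corollary}\label{CorJL}
There is an absolute constant $C_2$ such that the following holds for $2\leq p<\infty$, $d,t\geq1$ and $\varepsilon\in(0,1)$. Let $\Phi$ be a matrix with $n\geq C_2\varepsilon^{-6}(d+p+t)$ rows and independent $N(0,1/n)$ entries. Then, with probability at least $1-\exp(-t)$, the value $\cost_{d,p}(\Phi x_1,\dots,\Phi x_M)$ lies between $1-\varepsilon$ and $1+\varepsilon$ times $\cost_{d,p}(x_1,\dots,x_M)$.
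\end{corollary}

The target dimension in \cite{CW} is of order $pd^2/\varepsilon^3$, up to logarithmic factors. Corollary \ref{CorJL} is linear in $d$, at the price of a higher power of $1/\varepsilon$.

Let us explain why we work with $\hat R$ rather than $R_n$. Let $d<n\leq M/2$ and $E=\ell_\infty^{M'}$, with $M'$ so large that some $T\colon\R^M\to E$ satisfies $|h|\leq\|Th\|\leq2|h|$. Then $\ell_d(T)^2\geq M/2$. With high probability, $\|\sum_ia_iX_i\|\leq C\sqrt M|a|$ for all $a\in\R^n$. By the Garnaev--Gluskin theorem \cite{GG}, there is a subspace of $\R^n$ of codimension $d$ on which $|a|\leq C\sqrt{\log(en/d)/d}\,\sum_i|a_i|$. Extend the map $a\mapsto\sum_ia_iX_i$ from this subspace to $\ell_1^n$ by applying the Hahn--Banach theorem in each coordinate. This gives $Z_1,\dots,Z_n\in E$ with $\|Z_i\|^2\leq CM\log(en/d)/d$ such that the $X_i-Z_i$ span a space of dimension at most $d$. The $X_i$ are linearly independent, so that, after an arbitrarily small perturbation of this space, $X_i\mapsto X_i-Z_i$ extends to a projection onto it. Therefore
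\[
\inf_{P\in\mathcal P_d}R_n(P)\leq C\,\frac{\log(en/d)}{d}\inf_{P\in\mathcal P_d}R(P),
\]
and Theorem \ref{ThmValue} fails for $R_n$ unless $n$ is exponential in $d$.

The linear dependence on $d$ in Theorem \ref{ThmMain} is optimal. Indeed, if $X$ is supported on an unknown $d$-dimensional subspace, then \eqref{EqOracle} forces exact recovery of this subspace, which requires $n\geq d$. On the other hand, we have not optimized the exponents $1/18$ and $1/6$, and we do not know whether the logarithmic factor attached to $t$ is necessary. Unlike the bounds in \cite{MW}, ours are restricted to Gaussian data. Finally, the estimator involves an exhaustive search, and we make no claim of computational efficiency.

\section{Proof of Theorems \ref{ThmMain} and \ref{ThmValue}}\label{SecProof}

In this section, $c$ and $C$ stand for positive absolute constants whose values may differ at each occurrence. We fix $p\geq2$ and work with the more general norm $\ell(T)=(\E\|T\eta\|^p)^{1/p}$. Formulas \eqref{EqIdeal} and \eqref{EqDef} and the definition of a round remain unchanged. No constant depends on $p$. Both theorems will be deduced from the following statement.

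\begin{theorem}\label{ThmTech}
There are absolute constants $c_1',C_1'>0$ such that, under Assumption \ref{Ass}, the following holds for all $k\geq1$, $t\geq p$ and $0<\varepsilon\leq c_1'$.
\begin{itemize}
\item[(i)] If $n\geq C_1'\varepsilon^{-6}(k+t)$, then, with probability at least $1-\exp(-t)$,
\[
|\ell_k(\hat T)-\ell_k(T)|\leq C_1'\varepsilon\,\ell_k(T).
\]
\item[(ii)] The output $P$ of a round with parameters $(k,\varepsilon,t)$ has rank at most $\lceil k/2\rceil$ and satisfies, with probability at least $1-\exp(-t)$,
\[
\ell_{\lfloor k/2\rfloor}((I-P)T)\leq(1+C_1'\varepsilon)\,\ell_k(T).
\]
\end{itemize}
\end{theorem}

Theorem \ref{ThmValue} follows from (i) with $p=2$ and $t+1$ in place of $t$. To deduce Theorem \ref{ThmMain}, take $p=2$ and $j_*=\lfloor\log_2d\rfloor+1$. In round $j=0,\dots,j_*-1$ we use the parameters
\[
d_j=\lfloor2^{-j}d\rfloor,\qquad\varepsilon_j=\varepsilon\max(2^{-j/36},1/j_*),\qquad t'=t+1+\log j_* .
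\]
Since $j_*^{19}\log j_*\leq Cd$, the total number of observations is at most
\[
C\sum_j\varepsilon_j^{-18}(d_j+t')\leq C'\varepsilon^{-18}\big(d+t\log^{19}(ed)\big).
\]
We choose $\varepsilon$ such that the right-hand side equals $n$. Then $\varepsilon\leq c_1'$ if $c_1$ is small enough.

Let $Q_0=I$ and $Q_{j+1}=(I-P_j)Q_j$. The range of $P_j$ lies in that of $Q_j$. Hence, if $Q_j$ is a projection, then $Q_jP_j=P_j$ and $Q_{j+1}$ is a projection. Thus $\hat P=I-Q_{j_*}$ is a projection, of rank at most $\sum_j(d_j-d_{j+1})=d$. Conditionally on the earlier rounds, round $j$ receives independent copies of the Gaussian variable $Q_jX$. By (ii) and a union bound, with probability at least $1-\exp(-t)$,
\[
R(\hat P)^{1/2}=\ell_0(Q_{j_*}T)\leq\ell_d(T)\prod_j(1+C_1'\varepsilon_j)\leq(1+C\varepsilon)\,\ell_d(T).
\]
This proves \eqref{EqMain}. For \eqref{EqMain2}, take $t=\max(1,c_2n/\log^{19}(ed))$ and use $\log^{19}(ed)\leq Cd$.

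The proof of Theorem \ref{ThmTech} requires six lemmas. We write $[U,T]$ for the operator $(h,h')\mapsto Uh+Th'$, which represents the sum of two independent Gaussian variables. We may assume that $\hat T=TG$, where $G$ has $n$ columns, rows indexed by the basis of $H$, and independent $N(0,1/n)$ entries. If $\dim H=\infty$, then $TG$ is defined by a convergent series, and so is $G^*$ on any fixed finite-dimensional subspace of $H$. Given $\delta>0$, we say that a statement holds \emph{with high probability} if it fails with probability at most $C\exp(-c\delta^2n)$.

We use Gaussian concentration, Gaussian isoperimetry, and the Sudakov and dual Sudakov inequalities as in \cite[Chapters 1 and 3]{LT}. We also need two forms of the Sudakov--Fernique inequality. Let $\xi,\xi'$ be centered Gaussian processes on a finite set with $\E(\xi_u-\xi_v)^2\leq\E(\xi'_u-\xi'_v)^2$ for all $u,v$. Then, for arbitrary real numbers $b_u$,
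\begin{align}
\E\max_u(\xi_u+b_u)&\leq\E\max_u(\xi'_u+b_u),\label{EqSF1}\\
\E\max_{u,v}|\xi_u-\xi_v|^p&\leq\E\max_{u,v}|\xi'_u-\xi'_v|^p,\label{EqSF2}
\end{align}
see \cite{Vitale} and \cite[Theorem 3.15]{LT}, respectively. The first lemma collects standard estimates.

\begin{lemma}\label{LemBasic}
Let $0<\delta\leq1$ and $q+p\leq\delta^2n$. Fix an operator $U$ with $\ell(U)<\infty$, an operator $K$ into $\R^n$ of rank at most $q$, and a subspace $V\subset H$ with $\dim V\leq q$ and $e(T,V)\leq\lambda$, where $\lambda>0$. Then, with high probability,
\begin{itemize}
\item[(a)] $|\ell([U,TG])-\ell([U,T])|\leq C\delta\,\ell(T)$,
\item[(b)] $\ell(TGK)\leq C\delta\,\ell(T)\|K\|_\infty$,
\item[(c)] $\big||G^*x|-|x|\big|\leq C\delta|x|$ for all $x\in V$,
\item[(d)] $\big||(TG)^*f|-|T^*f|\big|\leq C\delta|T^*f|+C\lambda n^{-1/2}\|f\|$ for all $f\in E^*$,
\item[(e)] $e(TG,G^*V)\leq(1+C\delta)\,e(T,V)$.
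\end{itemize}
\end{lemma}

\begin{proof}
Let $O\colon\R^q\to\R^n$ be an isometry and let $g$ be a standard Gaussian vector in $\R^q$. Then $TGOg$ has the law of $n^{-1/2}|g|\,T\eta$, with $g$ and $\eta$ independent. Hence
\begin{equation}\label{EqMean}
\E\,\ell(TGO)\leq C\sqrt{(q+p)/n}\;\ell(T).
\end{equation}
By \eqref{EqIdeal}, both $\ell(TGO)$ and $\varphi(G)=\ell([U,TG])$ are $\ell(T)$-Lipschitz in $G$ for the Hilbert--Schmidt norm. Concentration gives (b) if we choose $O$ with $\ran K\subset\ran O$. The same identity in law, with $q=n$, shows that $(\E\varphi^p)^{1/p}$ differs from $\ell([U,T])$ by at most $C\sqrt{p/n}\,\ell(T)$. By concentration, it differs from $\E\varphi$ by at most the same amount, and (a) follows. Part (e) follows from (a), because $e(TG,G^*V)\leq\ell(T(I-\Pi_V)G)$ by \eqref{EqDef}.

For a subset $\Omega$ of the unit ball of $H$ with $w=\E\sup_{x\in\Omega}|\langle\eta,x\rangle|$, the matrix deviation inequality \cite{LMPV} gives $\sup_{x\in\Omega}\big||G^*x|-|x|\big|\leq C(wn^{-1/2}+\delta)$ with high probability. For (c), let $\Omega$ be the unit ball of $V$. For (d), put $r=\lambda/(\delta\sqrt n)$ and $\Omega=\{T^*f:|T^*f|+r\|f\|\leq1\}$. Then $w\leq\sqrt q+\lambda/r\leq2\delta\sqrt n$, and we conclude by homogeneity.
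\end{proof}

An additive error in the variances of linear functionals does not in general control the norm $\ell$. The next lemma shows that it does so for operators that differ by a small rank. It relies on Kirszbraun's theorem, by which a $1$-Lipschitz map from a subset of a Hilbert space into a Hilbert space has a $1$-Lipschitz extension to the whole space. For another use of this theorem in dimension reduction, see \cite{MMR}.

\begin{lemma}\label{LemComp}
Let $Y,Y',D$ be operators into $E$ such that $\rank(Y-Y')\leq q$ and
\[
|Y^*f|^2\leq|Y'^*f|^2+|D^*f|^2+r^2\|f\|^2\qquad\text{for all }f\in E^*.
\]
Then $\ell(Y)\leq\ell(Y')+\ell(D)+Cr\sqrt{q+p}$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $\ran(Y-Y')^*$, so that $(I-\Pi)Y^*=(I-\Pi)Y'^*$. Let $F$ be a finite symmetric subset of the unit ball of $E^*$. For $f\in F$, put $u_f=\Pi Y^*f$ and $v_f=(\Pi Y'^*f,D^*f)$. The hypothesis gives
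\[
|u_f-u_{f'}|^2\leq|v_f-v_{f'}|^2+4r^2 .
\]
If $(b_f)$ is an orthonormal family, this says that the map $(v_f,\sqrt2\,r\,b_f)\mapsto u_f\in\ran\Pi$ is $1$-Lipschitz. Extend it, and let $\tilde u_f$ be its value at $(v_f,0)$. Then
\[
|\tilde u_f-u_f|\leq\sqrt2\,r,\qquad|\tilde u_f-\tilde u_{f'}|\leq|v_f-v_{f'}| .
\]
Thus the increments of $\xi_f=\langle\eta,(I-\Pi)Y^*f+\tilde u_f\rangle$ are dominated by those of $f(Y'\eta+D\eta')$, with $\eta'$ independent of $\eta$. Moreover,
\[
\max_{f\in F}f(Y\eta)\leq\tfrac12\max_{f,f'\in F}|\xi_f-\xi_{f'}|+\sqrt2\,r\,|\Pi\eta| .
\]
Take $L^p$ norms, apply \eqref{EqSF2}, and let $F$ increase to a countable norming set.
\end{proof}

We can now show that the candidates from the first step contain nearly optimal measurements. The selection in the proof combines two familiar devices, maximal volume \cite{GT} and greedy information gain \cite{SKKS}. The bound on the kernel of $\hat T^*$ is a familiar estimate for random sections of convex bodies, cf.\ \cite{HKNPU,GLTV}.

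\begin{lemma}\label{LemDict}
Let $H_0\subset H$ satisfy $\dim H_0\leq k$ and $e(T,H_0)\leq\lambda$, where $\lambda>0$. Consider a round with $\varepsilon\leq1$ and $t\geq p$. With probability at least $1-C\exp(-cN)$, there are a space $\mathcal G_*$ spanned by at most $m$ elements of $\mathcal D$ and a subspace $V\subset T^*\mathcal G_*$ such that $\dim V\leq k$ and $e(T,V)\leq(1+C\varepsilon)\lambda$.
\end{lemma}

\begin{proof}
By scaling, let $\lambda=1$. Put $T_1=T(I-\Pi_{H_0})$, $r=N^{-1/2}$ and
\[
\omega(f)=|T_1^*f|+r\|f\|,\qquad B_0=\{f\in E^*:\omega(f)\leq r\},\qquad\mathcal K_0=\hat T^*B_0\subset\mathcal K .
\]

We first show that $\mathcal D$ is a net of a suitable kind. By Sudakov's inequality, the unit ball of $E^*$ has an $r$-net of size $e^{CN}$ for the seminorm $|T_1^*\cdot|$. It is therefore covered by $e^{CN}$ translates of $3B_0$, and so $\vol\mathcal K\leq e^{CN}\vol\mathcal K_0$ in the span of $\mathcal K$. By the usual volume argument, $\mathcal K$ is covered by $e^{CN}$ sets $y_i+\frac14\mathcal K_0$ with $y_i\in\mathcal K$. Each set $\frac12y_i+\frac18\mathcal K_0$ lies in $\mathcal K$ and has relative volume at least $e^{-CN}$. If $a_1$ is large, then, with probability at least $1-e^{-N}$, each of these sets contains one of the sampled points.

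On this event, for every $f$ with $\|f\|\leq1$ there is an $f'\in\mathcal D$ with $\hat T^*(f-2f')\in\frac12\mathcal K_0$. In other words,
\begin{equation}\label{EqNet}
f=2f'+h+u,\qquad h\in\tfrac12B_0,\quad\hat T^*u=0,\quad\|u\|\leq4 .
\end{equation}
We apply Lemma \ref{LemBasic}(d) with $V=H_0$, $n=N$ and a small constant $\delta$. With probability at least $1-Ce^{-cN}$, all decompositions \eqref{EqNet} then satisfy
\begin{equation}\label{EqNet2}
|T^*u|\leq Cr\qquad\text{and hence}\qquad2\omega(f')\leq|T_1^*f|+Cr .
\end{equation}

Next we select functionals from $\mathcal D$. For $f\in\mathcal D\setminus\{0\}$, write
\[
x_f=T^*f/\omega(f)=\theta_f+z_f,\qquad\theta_f\in H_0,\quad z_f\perp H_0,\quad|z_f|\leq1 .
\]
Enlarge $H$ by new orthonormal vectors $b_1,b_2,\dots$, on which we let $T$ vanish. For a finite sequence $(f_j)$ in $\mathcal D\setminus\{0\}$, let $\Theta$ and $Z$ be the Gram matrices of $(\theta_{f_j})$ and $(z_{f_j})$, and set
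\[
\Psi=\frac{\det(I+Z+\Theta)}{\det(I+Z)},\qquad F=\operatorname{span}_j(x_{f_j}+b_j),\qquad F'=(F+H_0)\ominus F .
\]
Note that $\dim F'\leq k$. The numerator and the denominator of $\Psi$ are the Gram determinants of $(x_{f_j}+b_j)$ and $(z_{f_j}+b_j)$. Appending $f$ to the sequence therefore multiplies $\Psi$ by
\[
\frac{1+\dist(x_f,F)^2}{1+\dist(x_f,F+H_0)^2}\geq1+\tfrac12|\Pi_{F'}x_f|^2 ,
\]
where we used $\dist(x_f,F+H_0)\leq|z_f|\leq1$.

Let $v$ be the largest Gram determinant of at most $k$ of the vectors $\theta_f$, the empty determinant being one. We start with a sequence that attains $v$. By Hadamard's inequality, it has $\Psi\geq2^{-k}v$. Then we append functionals with $|\Pi_{F'}x_f|>\varepsilon$ for as long as possible. Since $\rank\Theta\leq k$, expansion into principal minors gives $\Psi\leq\det(I+\Theta)\leq(em/k)^kv$ for every sequence of length at most $m$. Reaching length $m$ would thus imply
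\[
(1+\varepsilon^2/2)^{m-k}\leq(2em/k)^k,
\]
which is false if $a_1$ is large. Hence the procedure stops earlier. Let $\mathcal G_*$ be the span of the selected functionals and put $Y=T\Pi_{F'}$. Then $|Y^*f'|\leq\varepsilon\omega(f')$ for all $f'\in\mathcal D$.

It remains to bound the error. Let $\mu=\sup_{h\in B_0}|Y^*h|$, which is finite. By \eqref{EqNet} and \eqref{EqNet2},
\[
|Y^*f|\leq\varepsilon|T_1^*f|+\mu/2+Cr\qquad\text{whenever }\|f\|\leq1 .
\]
Taking the supremum over $B_0$ gives $\mu\leq Cr$. Thus $|Y^*f|\leq\varepsilon|T_1^*f|+Cr\|f\|$ for all $f$, and Lemma \ref{LemComp} with $Y'=0$ yields $\ell(Y)\leq C\varepsilon+Cr\sqrt{k+p}\leq C\varepsilon$.

The space $\tilde V=\Pi_FH_0$ has dimension at most $k$, and $H_0\subset\tilde V\oplus F'$. Therefore $e(T,\tilde V)\leq e(T,H_0)+\ell(Y)\leq1+C\varepsilon$. Finally, put $V=\Pi_H\tilde V\subset T^*\mathcal G_*$. Taking for $B$ in \eqref{EqDef} the restriction of $T\Pi_{\tilde V}$ to $H$, we get $e(T,V)\leq e(T,\tilde V)$.
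\end{proof}

The next two lemmas form the core of the proof. In both, $H$ is finite-dimensional, $s\geq1$ is an integer, and
\begin{equation}\label{EqStanding}
0<\delta\leq c,\qquad s+p\leq\delta^3n,\qquad q=2s .
\end{equation}
The first one says that $G$ is close to a contraction on every $q$-dimensional subspace of $\R^n$, including subspaces that depend on $G$. Its proof adapts the comparison argument behind the Chevet--Gordon inequality \cite{Gordon} to matrices of rank $q$.

\begin{lemma}\label{LemLift}
Let $\nu$ be a seminorm on the operators $\R^q\to H$ with $\nu\leq\|\cdot\|_\infty$. Suppose that $\E\,\nu(GO_0)\leq a\delta^{3/2}$ for some $a\geq1$ and a fixed isometry $O_0\colon\R^q\to\R^n$. Then, with high probability, for every isometry $O\colon\R^q\to\R^n$ there is an operator $A\colon\R^q\to H$ with
\[
\|A\|_\infty\leq1\qquad\text{and}\qquad\nu(GO-A)\leq Ca\delta .
\]
\end{lemma}

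\begin{proof}
Write $\nu=\max_{M\in\mathcal M}\langle M,\cdot\rangle$ with a compact convex set $\mathcal M$. Since $\nu\leq\|\cdot\|_\infty$, we have $\|M\|_1\leq1$ on $\mathcal M$. By the minimax theorem,
\[
\varphi(G):=\max_O\min_{\|A\|_\infty\leq1}\nu(GO-A)=\max_{O}\max_{M\in\mathcal M}\big(\langle MO^*,G\rangle-\|M\|_1\big).
\]
Let $M^\circ=(M^*M)^{1/2}$, a $q\times q$ matrix. The Araki--Yamagami inequality \cite{AY} states that $\|M_1^\circ-M_2^\circ\|_2\leq\sqrt2\,\|M_1-M_2\|_2$. Hence
\begin{align*}
\|M_1O_1^*-M_2O_2^*\|_2&\leq\|M_1^\circ(O_1-O_2)^*\|_2+\|M_1-M_2\|_2\\
&\leq\|M_1^\circ O_1^*-M_2^\circ O_2^*\|_2+3\|M_1-M_2\|_2 .
\end{align*}
We square this bound using
\begin{equation}\label{EqSquare}
(x+y)^2\leq(1+\delta)x^2+2y^2/\delta .
\end{equation}
It follows that the increments of the process $\langle MO^*,G\rangle$ are dominated by those of
\[
\sqrt{1+\delta}\,\langle M^\circ O^*,G'\rangle+\sqrt{18/\delta}\,\langle M,GO_0\rangle,
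\]
where $G'$ is an independent $q\times n$ matrix with independent $N(0,1/n)$ entries. Since $\langle M^\circ O^*,G'\rangle\leq\|M\|_1\|G'\|_\infty$, inequality \eqref{EqSF1} gives
\[
\E\varphi(G)\leq\E\big(\sqrt{1+\delta}\,\|G'\|_\infty-1\big)_++\sqrt{18/\delta}\;\E\,\nu(GO_0)\leq Ca\delta .
\]
Here we used $\E(\|G'\|_\infty-1)_+\leq C\sqrt{q/n}$. As $\varphi$ is $1$-Lipschitz, concentration completes the proof.
\end{proof}

The second lemma shows that removing the component $TA$ from the true law leaves hardly more error than removing $TGO$ from the empirical law.

\begin{lemma}\label{LemEval}
Let $\ell(T)\leq1$ and $a\geq1$, and let $E_0\subset E$ be a subspace with $\dim E_0\leq s$. Let $\mathcal U$ be the set of operators $U_0+TA_0\colon\R^q\to E$ with $\ran U_0\subset E_0$, $\ell(U_0)\leq5$ and $\|A_0\|_\infty\leq1$. Then, with high probability,
\begin{equation}\label{EqEval}
\ell\big([U,T(I-AA^*)^{1/2}]\big)\leq\ell\big([U,TG(I-OO^*)]\big)+Ca\sqrt\delta
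\end{equation}
for all $U\in\mathcal U$, all isometries $O\colon\R^q\to\R^n$ and all $A\colon\R^q\to H$ such that $\|A\|_\infty\leq1$ and $\ell(T(GO-A))\leq a\delta$.
\end{lemma}

\begin{proof}
The idea is that $G$ may be atypical for a given pair $(U,A)$, but only up to a perturbation of small rank, to which Lemma \ref{LemComp} applies.

The contractions $\R^q\to H$ lie in the Hilbert--Schmidt ball of radius $\sqrt q$. By the dual Sudakov inequality and \eqref{EqMean}, the logarithm of their covering number at scale $c\delta$, for the seminorm $\ell(T\,\cdot)$, is at most $Cq(q+p)/\delta^2$. The operators $U_0$ form a ball of radius $5$ in a normed space of dimension at most $qs$. By \eqref{EqStanding}, the pairs $(U,A)$ can therefore be partitioned into at most $\exp(C\delta^4n^2)$ cells, within each of which $\ell(U-U')+\ell(T(A-A'))\leq\delta$. In each cell, choose a pair that maximizes the left-hand side of \eqref{EqEval} up to $\delta$. It suffices to prove \eqref{EqEval} for these deterministic pairs, with $a+1$ in place of $a$.

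Fix one of them and put $T'=T(I-AA^*)^{1/2}$. Let $\mathcal A$ be the set of matrices $G'$ such that
\begin{align}
\ell([U,T'])&\leq\ell([U,T'G'])+C\delta,\label{EqTyp1}\\
|(T'G')^*f|&\leq(1+C\delta)|T'^*f|+Cn^{-1/2}\|f\|\quad\text{for all }f\in E^*.\label{EqTyp2}
\end{align}
We have $\Pro(G\in\mathcal A)\geq1/2$ by Lemma \ref{LemBasic}(a) and (d), since $\delta^2n\geq1/\delta$ is large. By Gaussian isoperimetry, the Hilbert--Schmidt distance from $G$ to $\mathcal A$ exceeds $u$ with probability at most $\exp(-nu^2/2)$. We take $u=C\delta^2\sqrt n$ with $C$ large, apply a union bound over the cells, and split the singular values of the difference at $\delta$. With high probability, we obtain for every chosen pair a decomposition
\[
G=G'+\Delta_1+\Delta_2,\qquad G'\in\mathcal A,\quad\|\Delta_1\|_\infty\leq\delta,\quad\rank\Delta_2\leq C\delta^2n .
\]
We may also assume that Lemma \ref{LemBasic}(d) holds for $T$ and $G$, with $V=\{0\}$ and $\lambda=1$.

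Now let $O$ be an isometry for which $D=T(GO-A)$ satisfies $\ell(D)\leq(a+1)\delta$, and put
\[
Y=T'(G'+\Delta_1)=T'(G-\Delta_2),\qquad Y'=TG(I-OO^*).
\]
Since $\rank(T-T')\leq q$, we have $\rank(Y-Y')\leq C\delta^2n$. Let $f\in E^*$ and $x=T^*f$, so that
\[
|T'^*f|^2=|x|^2-|A^*x|^2,\qquad|Y'^*f|^2=|G^*x|^2-|O^*G^*x|^2 .
\]
Combining \eqref{EqSquare} with \eqref{EqTyp2}, with Lemma \ref{LemBasic}(d), and with the identity $O^*G^*x=A^*x+D^*f$, respectively, we get
\begin{align*}
|Y^*f|^2&\leq|x|^2-|A^*x|^2+C\delta|x|^2+C\|f\|^2/(\delta n),\\
|G^*x|^2&\geq|x|^2-C\delta|x|^2-C\|f\|^2/(\delta n),\\
|O^*G^*x|^2&\leq|A^*x|^2+\delta|x|^2+2|D^*f|^2/\delta .
\end{align*}
Consequently,
\[
|Y^*f|^2\leq|Y'^*f|^2+C\delta|T^*f|^2+\frac2\delta|D^*f|^2+\frac{C}{\delta n}\|f\|^2 .
\]
The operator $[\sqrt{C\delta}\,T,\sqrt{2/\delta}\,D]$ has $\ell$-norm at most $Ca\sqrt\delta$. Lemma \ref{LemComp}, applied to $[U,Y]$ and $[U,Y']$, therefore gives
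\[
\ell([U,Y])\leq\ell([U,Y'])+Ca\sqrt\delta+C\sqrt{\frac{\delta^2n}{\delta n}} .
\]
Finally, $\ell([U,T'])\leq\ell([U,Y])+C\delta$ by \eqref{EqTyp1} and \eqref{EqIdeal}.
\end{proof}

Together, the two lemmas convert a good subspace for $\hat T$ into a good subspace for $T$ without increasing its dimension. Moreover, the conversion preserves all but a few of the measurements in a prescribed space. Here $H$ may again be infinite-dimensional.

\begin{lemma}\label{LemTransfer}
Let $0<\sqrt\delta\leq\tau\leq c$, $s\geq1$ and $s+p\leq\delta^3n$. Let $e(T,H_0)\leq\lambda$ with $\lambda>0$. Let $\mathcal C$ be a non-empty family of at most $\exp(s\delta^3n)$ subspaces $W$ with $H_0\subset W\subset H$ and $\dim W\leq s$. Then the following holds with high probability. For every $W\in\mathcal C$ and every subspace $S\subset\R^n$ with $\dim S\leq s$ and $e(TG,S)\leq2\lambda$, there are a linear map $J\colon\R^n\to H$ and a subspace $W'$ with $H_0\subset W'\subset W$ such that
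\begin{gather*}
\dim W-\dim W'\leq C\delta s/\tau^2,\qquad JG^*x=x\ \text{ for all }x\in W',\\
e(T,JS)\leq e(TG,S)+C\tau\lambda .
\end{gather*}
\end{lemma}

\begin{proof}
Let $\lambda=1$. Choose a finite-dimensional space $H'$ that contains all $W\in\mathcal C$ and satisfies $e(T,H')\leq\delta$. By Lemma \ref{LemBasic}(a), restricting $T$ and $G^*$ to $H'$ changes all errors by at most $C\delta$, with high probability. We may thus assume $\dim H<\infty$, provided that we allow $e(TG,S)\leq3$.

Put $q=2s$, $T_0=T\Pi_{H_0}$ and $T_1=T-T_0$, and define
\[
\nu(M)=\max\Big(\ell(T_1M),\ \|\Pi_{H_0}M\|_\infty,\ s^{-1/2}\max_{W\in\mathcal C}\|\Pi_WM\|_2\Big)\leq\|M\|_\infty .
\]
By \eqref{EqMean}, the standard bound for the norm of a Gaussian matrix, and concentration,
\[
\E\,\nu(GO_0)\leq C\sqrt{\frac{q+p}{n}}+\sqrt{\frac{2\log|\mathcal C|}{sn}}\leq C\delta^{3/2}.
\]
Hence Lemma \ref{LemLift} applies. We work on its event and on the event of Lemma \ref{LemEval}, the latter for $T_1$, $E_0=TH_0$ and a sufficiently large absolute constant $a$. In addition, we may assume that
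\begin{equation}\label{EqLower}
|G^*x|\geq(1-C\delta)|x|\ \ (x\in H_0),\qquad\|G^*\Pi_W\|_2\geq\sqrt{\dim W}-C\delta\sqrt s\ \ (W\in\m\mathcal C).
\end{equation}
The first bound is Lemma \ref{LemBasic}(c). By concentration, the second one fails for a given $W$ with probability at most $\exp(-2s\delta^2n)$, which allows for a union bound.

Given $W$ and $S$, choose an isometry $O\colon\R^q\to\R^n$ with $S+G^*W\subset\ran O$. Let $A$ be a contraction with $\nu(GO-A)\leq C\delta$, and put $\Lambda=O^*G^*$. Then $|\Lambda x|=|G^*x|$ on $W$, and
\begin{equation}\label{EqClose}
\|(\Lambda-A^*)\Pi_{H_0}\|_\infty\leq C\delta,\qquad\|(\Lambda-A^*)\Pi_W\|_2\leq C\delta\sqrt s .
\end{equation}
So \eqref{EqLower} also holds with $A^*$ in place of $G^*$. Using $|x-AA^*x|^2\leq|x|^2-|A^*x|^2$ and then \eqref{EqClose} again, we find
\[
\|(I-A\Lambda)\Pi_{H_0}\|_\infty\leq C\sqrt\delta,\qquad\|(I-A\Lambda)\Pi_W\|_2^2\leq C\delta s .
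\]
On $W\ominus H_0$, at most $C\delta s/\tau^2$ singular values of $I-A\Lambda$ exceed $\tau$. Let $W'$ be the orthogonal complement in $W$ of the corresponding right singular vectors. For $x\in W'$ we have $|x-A\Lambda x|\leq C\tau|x|$, and in particular $|\Lambda x|\geq|x|/2$. Define $L\colon\R^q\to H$ by $L\Lambda x=x$ for $x\in W'$ and $L=A$ on $(\Lambda W')^\perp$. Then $\|L-A\|_\infty\leq C\tau$, and $J=LO^*$ satisfies $JG^*x=x$ on $W'$.

To bound $e(T,JS)$, we use $B=TG\Pi_SJ^*$ in \eqref{EqDef}. The adjoint of the identity $JG^*\Pi_{H_0}=\Pi_{H_0}$ gives $T_0=T_0GJ^*$. Hence
\[
T-B=T_1-T_1GOL^*+UL^*,\qquad\text{where }U=TG(I-\Pi_S)O .
\]
We have $\ell(U)\leq3$ and $\ell(T_1(GO-A))\leq C\delta$. Replacing $L$ and $GO$ by $A$ thus costs at most $C\tau$. Since $h\mapsto(A^*h,(I-AA^*)^{1/2}h)$ is an isometry, we arrive at
\begin{align*}
e(T,JS)&\leq\ell\big(UA^*+T_1(I-AA^*)\big)+C\tau\\
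&\leq\ell\big([U,T_1(I-AA^*)^{1/2}]\big)+C\tau .
\end{align*}
With the orthogonal projection $Q=O^*(I-\Pi_S)O$, we can write $U=T_0GOQ+T_1GOQ$. As $\ell(T_1GO)\leq2$, the first term has $\ell$-norm at most $5$. Thus $U$ is within $C\delta$ of the element $T_0GOQ+T_1AQ$ of $\mathcal U$, and Lemma \ref{LemEval} yields
\[
e(T,JS)\leq\ell\big([U,T_1G(I-OO^*)]\big)+C\tau .
\]
Finally, $G^*H_0\subset\ran O$ implies $T_0G(I-OO^*)=0$. Splitting $\R^n$ into $\ran O$ and its orthogonal complement, we see that the first term on the right equals $\ell(TG(I-\Pi_S))=e(TG,S)$.
\end{proof}

\begin{proof}[End of proof of Theorem \ref{ThmTech}]
Fix $\lambda>\ell_k(T)$ and a subspace $H_0$ with $\dim H_0\leq k$ and $e(T,H_0)\leq\lambda$. Neither $\ell_k(\hat T)$ nor the round depends on $\lambda$, so we may let $\lambda\downarrow\ell_k(T)$ at the end.

For (i), take $\delta=\varepsilon^2$, $\tau=\varepsilon$, $s=k$ and $\mathcal C=\{H_0\}$. Lemma \ref{LemBasic}(e) gives $\ell_k(\hat T)\leq(1+C\delta)\lambda\leq2\lambda$. Lemma \ref{LemTransfer}, applied to a minimizing subspace $S$, gives $\ell_k(T)\leq\ell_k(\hat T)+C\varepsilon\lambda$. The failure probability $C\exp(-c\delta^2n)$ is at most $\exp(-t)$ if $C_1'$ is large.

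For (ii), take $s=m+k$, $\tau=\varepsilon$ and $\delta=c_0\varepsilon^5$. We choose the absolute constant $c_0$ so small that the codimension in Lemma \ref{LemTransfer} is at most $k/2$, and hence at most $k_2$. If $a_2$ is large, then
\[
s+p\leq\delta^3n'\qquad\text{and}\qquad(1+|\mathcal D|)^m\leq\exp(s\delta^3n').
\]
We analyze each step conditionally on the previous ones. The total failure probability will be at most $C\exp(-cN)+C\exp(-c\delta^2n')\leq\exp(-t)$. The first step provides $\mathcal G_*$ and $V$ as in Lemma \ref{LemDict}.

In the screening step, $(\mathcal G_*,G^*V)$ is a competitor. By Lemma \ref{LemBasic}(e), the minimizer $(\mathcal G,S)$ satisfies $e(\hat T,S)\leq(1+C\varepsilon)\lambda\leq2\lambda$. We apply Lemma \ref{LemTransfer} to the family of all spaces $H_0+T^*\mathcal G'$, where $\mathcal G'$ is spanned by at most $m$ elements of $\mathcal D$. For $W=H_0+T^*\mathcal G$, we obtain $J$ and $W'$ with $e(T,JS)\leq(1+C\varepsilon)\lambda$.

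Choose a subspace $V'\subset T^*\mathcal G$ that $G^*$ maps bijectively onto $S$. Then $JS=JG^*V'$ has dimension at most $k$ and contains $V'\cap W'$ with codimension at most $k_2$. Let $V_1$ be a subspace of $V'\cap W'$ of dimension $\min(k_1,\dim(V'\cap W'))$, and let $V_2$ be a complement of $V_1$ in $JS$. Then
\[
V_1\subset T^*\mathcal G,\qquad\dim V_i\leq k_i,\qquad e(T,V_1+V_2)\leq(1+C\varepsilon)\lambda .
\]

In the validation step, $G^*V_1$ and $G^*(V_1+V_2)\ominus G^*V_1$ form a competitor. By Lemma \ref{LemBasic}(e), the minimizer satisfies $e(\hat T,S_1+S_2)\leq(1+C\varepsilon)\lambda\leq2\lambda$. This time we apply Lemma \ref{LemTransfer} with the now fixed space $W$ in place of $H_0$ and with $\mathcal C=\{W\}$. The resulting map $J$ satisfies $JG^*=I$ on all of $W$, so that $JS_1=T^*\mathcal F$. With $V_3=JS_2$, we get
\begin{equation}\label{EqValid}
e(T,T^*\mathcal F+V_3)\leq(1+C\varepsilon)\lambda,\qquad\dim V_3\leq k_2 .
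\end{equation}

The regression step is handled as in the analysis of the randomized range finder \cite{HMT}. Let $\Pi$ be the orthogonal projection onto $T^*\mathcal F$, put $T'=T(I-\Pi)$, and let $K$ be the Moore--Penrose inverse of $\Pi G$. By Lemma \ref{LemBasic}(c), with high probability, $\Pi GK=\Pi$ and $\|K\|_\infty\leq2$. The definition of $P$ gives $PT=TGK$, and therefore
\[
(I-P)T=T'-T'GK .
\]
By \eqref{EqValid}, we can write $T'=B+T''$, where $\rank B\leq k_2$, $T''\Pi=0$ and $\ell(T'')\leq(1+C\varepsilon)\lambda$. The range of $B-BGK$ lies in that of $B$, and $T''G$ is independent of $K$. Lemma \ref{LemBasic}(b) now yields
\[
\ell_{k_2}((I-P)T)\leq\ell(T'')+\ell(T''GK)\leq(1+C\varepsilon)\lambda .
\]
Since $\rank P\leq\dim\mathcal F\leq k_1$, this proves (ii).
\end{proof}

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{CorSup}]
Here constants may depend on $\alpha,\beta$ and $K$. For $m\geq1$, put $Z_m=\sum_{m<j\leq2m}\eta_j\phi_j$. At each point, $Z_m$ has variance at most $Km^{1-\alpha}$, and its Lipschitz constant has $L^2$ norm at most $Cm^{1+\beta}$. On a grid of mesh $m^{-(1+\alpha+\beta)}$, the bound for the maximum of finitely many Gaussian variables gives
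\[
(\E\|Z_m\|^2)^{1/2}\leq Cm^{(1-\alpha)/2}\sqrt{\log(em)}+Cm^{-\alpha}.
\]
Summing over $m=d,2d,4d,\dots$, we obtain
\[
\inf_{P\in\mathcal P_d}R(P)\leq\E\Big\|\sum_{j>d}\eta_j\phi_j\Big\|^2\leq Cd^{1-\alpha}\log(ed),
\]
and the claim follows from \eqref{EqMain2}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorJL}]
Let $E=\ell_p^M$ and $Th=(\langle x_i,h\rangle)_{i\leq M}$, and define $\ell$ through the $p$th moment. For every subspace $V$,
\[
e(T,V)^p=\E|\eta_1|^p\sum_{i\leq M}\dist(x_i,V)^p .
\]
Hence $\ell_d(T)=(\E|\eta_1|^p)^{1/p}\cost_{d,p}(x_1,\dots,x_M)$. The same identity relates $\hat T=T\Phi^*$ to the points $\Phi x_i$. Now apply Theorem \ref{ThmTech}(i), with $t+p$ in place of $t$ and a small multiple of $\varepsilon$ in place of $\varepsilon$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AY} H.~Araki and S.~Yamagami. An inequality for Hilbert--Schmidt norm. \emph{Comm. Math. Phys.}, 81:89--96, 1981.
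\bibitem{BBZ} G.~Blanchard, O.~Bousquet, and L.~Zwald. Statistical properties of kernel principal component analysis. \emph{Mach. Learn.}, 66:259--294, 2007.
\bibitem{CW} M.~Charikar and E.~Waingarten. The Johnson--Lindenstrauss lemma for clustering and subspace approximation: from coresets to dimension reduction. arXiv:2205.00371, 2022.
\bibitem{CEMMP} M.~B. Cohen, S.~Elder, C.~Musco, C.~Musco, and M.~Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. In \emph{Proc. STOC}, 2015.
\bibitem{EEM} A.~El Hanchi, M.~A. Erdogdu, and C.~J. Maddison. A geometric analysis of PCA. arXiv:2510.20978, 2025.
\bibitem{GG} A.~Yu. Garnaev and E.~D. Gluskin. The widths of a Euclidean ball. \emph{Dokl. Akad. Nauk SSSR}, 277:1048--1052, 1984.
\bibitem{Gordon} Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 50:265--289, 1985.
\bibitem{GT} S.~A. Goreinov and E.~E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. \emph{Contemp. Math.}, 280:47--51, 2001.
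\bibitem{GLTV} O.~Gu\'edon, A.~E. Litvak, K.~Tatarko, and B.-H. Vritsiou. On random diameters of convex bodies. arXiv:2609.24131, 2026.
\bibitem{HMT} N.~Halko, P.-G. Martinsson, and J.~A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Rev.}, 53:217--288, 2011.
\bibitem{HKNPU} A.~Hinrichs, D.~Krieg, E.~Novak, J.~Prochno, and M.~Ullrich. Random sections of ellipsoids and the power of random information. \emph{Trans. Amer. Math. Soc.}, 374:8691--8713, 2021.
\bibitem{KL} T.~K\"uhn and W.~Linde. Gaussian approximation numbers and metric entropy. \emph{J. Math. Sci. (N.Y.)}, 238:471--483, 2019.
\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LL} W.~V. Li and W.~Linde. Approximation, metric entropy and small ball estimates for Gaussian measures. \emph{Ann. Probab.}, 27:1556--1578, 1999.
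\bibitem{LMPV} C.~Liaw, A.~Mehrabian, Y.~Plan, and R.~Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2169. Springer, 2017.
\bibitem{LW} Y.~Ling and H.~Wang. Average and probabilistic linear widths of sequence spaces with a Gaussian measure. arXiv:2611.14216, 2026.
\bibitem{LP} H.~Luschgy and G.~Pag\`es. Expansions for Gaussian processes and Parseval frames. arXiv:0902.2563, 2009.
\bibitem{MMR} K.~Makarychev, Y.~Makarychev, and I.~Razenshteyn. Performance of Johnson--Lindenstrauss transform for $k$-means and $k$-medians clustering. In \emph{Proc. STOC}, 2019.
\bibitem{MW} C.~Milbradt and M.~Wahl. High-probability bounds for the reconstruction error of PCA. \emph{Statist. Probab. Lett.}, 161:108741, 2020.
\bibitem{Pisier} G.~Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.
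\bibitem{RW} M.~Rei\ss{} and M.~Wahl. Nonasymptotic upper bounds for the reconstruction error of PCA. \emph{Ann. Statist.}, 48:1098--1123, 2020.
\bibitem{SWCK} J.~Shawe-Taylor, C.~K.~I. Williams, N.~Cristianini, and J.~Kandola. On the eigenspectrum of the Gram matrix and the generalization error of kernel-PCA. \emph{IEEE Trans. Inform. Theory}, 51:2510--2522, 2005.
\bibitem{SKKS} N.~Srinivas, A.~Krause, S.~M. Kakade, and M.~W. Seeger. Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. \emph{IEEE Trans. Inform. Theory}, 58:3250--3265, 2012.
\bibitem{Vitale} R.~A. Vitale. Some comparisons for Gaussian processes. \emph{Proc. Amer. Math. Soc.}, 128:3043--3046, 2000.
\end{thebibliography}

\end{document}
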